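# On the Strong Convergence of the Priestley–Chao Regression Estimate

Claude

*Autonomous unpublished manuscript*

## Summary

We give necessary and sufficient conditions for the Priestley–Chao estimate to converge with probability one at a prescribed rate, either at an interior point or uniformly on an interior interval. The kernel is bounded, symmetric and unimodal, the design spacings are of exact order $1/n$, and the errors are i.i.d. with zero mean but otherwise arbitrary. Three sampling schemes are treated. In two of them the bandwidth and the rate may change only by bounded factors when $n$ doubles, and one of these two is equally spaced. When observations accumulate and the bandwidth is of order $n^{-\gamma}$, $0<\gamma<1$, pointwise strong consistency needs no moment beyond the mean, and the law of the iterated logarithm holds exactly when the variance is finite.

*Keywords:* NONPARAMETRIC REGRESSION; KERNEL ESTIMATES; STRONG CONSISTENCY; NESTED DESIGNS; LAW OF THE ITERATED LOGARITHM

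## 1. Introduction

A regression function observed with error at fixed points may be estimated by the kernel average of Priestley and Chao (1972). Benedetti (1977) proved that this estimate converges with probability one if the errors have a fourth moment and the bandwidth is a suitable power of the sample size. Further strong laws and rates for estimates of this kind, under moment conditions, were given by Cheng and Lin (1981), Stadtmüller (1986), Georgiev (1988) and, for dependent errors, He (2019).

The closest sharp results concern sums of random variables. Pruitt (1966) and Li *et al.* (1995) treat weighted sums. Asmussen and Kurtz (1980) and Gut (1985) treat complete convergence of means along subsequences. Chow (1973), Hanson and Russo (1981) and Lanzinger (1998) treat moving averages. For the ordinary strong law, a series criterion valid for all distributions is due to Nagaev (1972).

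In this paper a criterion valid for every error distribution with zero mean is obtained for the Priestley–Chao estimate, under the conditions on kernel, design and bandwidth set out in Section 2. It is a single explicit series, and it decides rates (Theorem 2) as well as consistency (Theorem 3). The series depends on how the samples for different $n$ are related. If new observations are added to old ones and the bandwidth is of order $n^{-\gamma}$, Benedetti's fourth moment can be replaced by the first (Theorem 4), and the second gives an exact law of the iterated logarithm (Theorem 5). To our knowledge the criteria and the results for accumulating data are new.

## 2. The Priestley–Chao Estimate

At stage $n$ we observe $Y_{ni}=g(x_{ni})+\varepsilon_{ni}$, $1\le i\le n$, where $0=x_{n0}<x_{n1}<\dots<x_{nn}\le1$. The errors of each stage are independent copies of a variable $\varepsilon$ with $E\varepsilon=0$ and $0<\mu=E|\varepsilon|<\infty$. Let $h_n\to0$ and $m_n=nh_n\to\infty$, and put $d_{ni}=x_{ni}-x_{n,i-1}$. The estimate is

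$$g_n(x)=\frac1{m_n}\sum_{i=1}^n b_{ni}(x)Y_{ni},\qquad b_{ni}(x)=n\,d_{ni}\,K\Big(\frac{x-x_{ni}}{h_n}\Big).$$

We assume that

$$K\ge0 \text{ is bounded, even and nonincreasing on }[0,\infty),\qquad \int K(u)\,du=1,\tag{1}$$

and that, for some constant $\Delta$,

$$1/(\Delta n)\le d_{ni}\le\Delta/n,\qquad 1-x_{nn}\le\Delta/n.\tag{2}$$

The set $I\subset(0,1)$ is either a point or a nondegenerate closed interval. The function $g$ is bounded, and is continuous at each point of $I$.

Benedetti (1977, Theorem 3) obtained the following result, which uses only the upper bounds in (2).

**Theorem 1.** Let $g$ and $K$ be Lipschitz of orders $\alpha_1$ and $\alpha_2$, and let $h_n=n^{-\gamma}$ with $0<\gamma<\min\{\alpha_1,\alpha_2/(1+\alpha_2)\}$. If $E\varepsilon^4<\infty$, then $g_n(x)\to g(x)$ almost surely for each $x\in(0,1)$.

A necessary condition must take account of the joint distribution of the stages. We consider three schemes.

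* **F (fresh samples).** Different stages are independent.
* **R (errors attached to ranks).** Here $x_{ni}=i/n$ and $\varepsilon_{ni}=\varepsilon_i$ for one i.i.d. sequence $\{\varepsilon_i\}$.
* **A (accumulating data).** Observations $g(z_j)+\varepsilon_j$ are made at distinct points $z_1,z_2,\dots$. Stage $n$ consists of the first $n$ of them, arranged by position. The sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ satisfies (2) with $\Delta=2$.

Call a positive sequence $\{a_n\}$ *steady* if $a_n/a_{n'}$ is bounded for $n/2\le n'\le2n$. In schemes R and A we assume that $\{h_n\}$ is steady, as it is whenever $h_n$ is nonincreasing and $nh_n$ is nondecreasing. Scheme F needs no such assumption. Table 1 lists the quantities which distinguish the cases.

**TABLE 1**

*Quantities associated with the sampling schemes ($\theta$ refers to $h_n\asymp n^{-\gamma}$)*

| Scheme | $I$ | $w_n$ | $\ell_n$ | $\theta$ |
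|---|---|---|---|---|
| F | point | $1$ | $\lfloor1/h_n\rfloor$ | $2-\gamma$ |
| F | interval | $1/h_n$ | $0$ | $2$ |
| R | either | $1/m_n$ | $0$ | $1$ |
| A | point | $1/n$ | $\lfloor1/h_n\rfloor$ | $1-\gamma$ |
| A | interval | $1/m_n$ | $0$ | $1$ |

The letter $C$ denotes positive constants not depending on $n$ or $x$, and inequalities are asserted for large $n$. Suprema over $I$ may be taken over a fixed countable set, since $K$ has only countably many discontinuities.

The total variation of $K$ is $2K(0)$. Replacing each weight $b_{ni}(x)/m_n$ by the integral of $h_n^{-1}K\{(x-y)/h_n\}$ over $x_{n,i-1}<y<x_{ni}$ therefore changes the weights by at most $2\Delta K(0)/m_n$ in all. Hence $Eg_n\to g$ uniformly on $I$, and

$$\max_i b_{ni}(x)\le C,\qquad \sum_i b_{ni}(x)\le Cm_n.\tag{3}$$

If $1\le p<2$ and $E|\varepsilon|^p<\infty$, it follows that

$$\sup_{x\in I}E\big|m_n^{1-1/p}\{g_n(x)-Eg_n(x)\}\big|^p\to0.\tag{4}$$

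To see this, split $\varepsilon$ into two centred parts, one bounded and one with small $p$th moment. The first contributes a variance $O(1/m_n)$ to $g_n(x)$. To the second apply the inequality $E|\sum X_j|^p\le2\sum E|X_j|^p$ for independent centred variables (von Bahr and Esseen, 1965).

Section 3 supplies tail bounds, and Section 4 derives the criteria from them. Section 5 deals with particular bandwidths.

## 3. Tail Probabilities

For a bounded nonincreasing function $N\ge0$ on $(0,\infty)$ put

$$V(t)=2t^{-2}\int_0^t yN(y)\,dy .$$

Then $V\ge N$, the function $V$ is continuous and nonincreasing, and $t^2V(t)$ is nondecreasing. For $s>0$ define, with $k$ real,

$$\Psi(N,s)=\sup_{k\ge1}\{q(k)/e\}^k,\qquad q(k)=\begin{cases}1,& V(s/k)\ge k,\\ N(s/k)/k,& V(s/k)<k.\end{cases}\tag{5}$$

Thus $q\le1$, and $\Psi$ increases with $N$. The *counting function* of finitely many variables $X_j$ is $N(t)=\sum P(|X_j|>t)$, and for it $V(t)=\sum E\min(X_j^2/t^2,1)$. The term of index $k$ in (5) corresponds to reaching the level $s$ in $k$ steps of size $s/k$.

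**Lemma 1.** Let $A\ge1$ and $N'(t)\le AN(t/A)$ for all $t$. Then $\Psi(N',A^2s)\le C_A\Psi(N,s)$, where $C_A$ depends only on $A$.

*Proof.* By monotonicity and a change of scale it suffices to bound $\Psi(AN,As)$. Let $q'$ belong to $(AN,As)$ and $q$ to $(N,s)$. For $k\ge A$ we have $q'(k)=q(k/A)$, so these terms are at most $\Psi(N,s)$. If $V(s)<1/A$, then $q'(k)\le AN(s)=Aq(1)$ for $k<A$, so the other terms are at most $A\Psi(N,s)$.

If $V(s)\ge1/A$, take $k=2A$. Either $q(k)=1$, or

$$2/k\le V(s)\le V(s/k)/k^2+N(s/k)<1/k+N(s/k).$$

In both cases $q(k)\ge k^{-2}$. Hence $\Psi(N,s)\ge(ek^2)^{-k}$, while $\Psi(AN,As)\le1$. ∎

We use two standard facts about a finite sum $T=\sum X_j$ of independent symmetric variables (Ledoux and Talagrand, 1991, Proposition 2.3 and Theorem 4.4). By Lévy's inequalities, which also hold in normed spaces, the largest partial sum and the largest term each exceed $y$ in norm with probability at most $2P(|T|>y)$. By the contraction principle, the same bound holds for $\sum a_jX_j$ when $0\le a_j\le1$.

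Two-sided tail estimates for such sums are due to Hahn and Klass (1997) and Hitczenko and Montgomery-Smith (2001); see also Latała (1997). The next lemma is a variant of those estimates in the form we need. Iterating a maximal inequality, as in part (a), is a familiar device (compare Wichura, 1969).

**Lemma 2.** Let the $X_j$ be independent and symmetric, with counting function $N$ and sum $T$.

(a) Let $u_j(\alpha),v_j(\beta)\in[0,1]$, where $\alpha$ and $\beta$ range over finite sets of reals. Suppose that all the $u_j$ are monotone in the same direction, and likewise all the $v_j$. Then

$$P\Big\{\max_{\alpha,\beta}\Big|\sum_j u_j(\alpha)v_j(\beta)X_j\Big|>6s\Big\}\le11\,\Psi(N,s).$$

(b) Suppose that the $X_j$ form $M$ identically distributed groups, and that $V(s/k_0)\ge k_0$ for some $k_0\in[1,M]$. Then $\Psi(N,s)\le e^5P(|T|>s/10)$.

*Proof.* (a) The cases $\Psi=0$ and $\Psi=1/e$ are trivial, so let $\Psi=e^{-k}$ with $k>1$, and put $t=s/k$. For $1\le k'<k$ we have $q(k')\le e^{1-k/k'}<1$. Writing $y=k/k'$, and using the continuity of $V$, we obtain

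$$V(t)\le k,\qquad N(ty)\le(k/y)e^{1-y}\quad(1<y\le k).$$

In particular, some $|X_j|$ exceeds $s$ with probability at most $N(s)\le e^{1-k}$. Let $X_j'=X_j1\{|X_j|\le s\}$ and $T'=\sum X_j'$. By symmetry and independence,

$$\log E\cosh\frac{T'}{2t}\le\frac12\int_0^k\sinh(y/2)N(ty)\,dy\le\frac{V(t)}4+\frac k4\int_1^\infty e^{1-y/2}\,dy\le2k .$$

Let $U$ be the maximum in the statement, formed with the $X_j'$. Let $U_{ab}$ be the same maximum with $u_j,v_j$ replaced by $1\{u_j>a\},1\{v_j>b\}$. Then $U\le\int_0^1\int_0^1U_{ab}\,da\,db$.

The sets $\{j:u_j(\alpha)>a\}$ are nested as $\alpha$ varies, and so are the corresponding sets for $\beta$. Apply Lévy's inequality in $\alpha$ to vectors indexed by $\beta$, with the maximum norm, and then apply it in $\beta$. This gives $P(U_{ab}>y)\le4P(|T'|>y)$. By Jensen's inequality $E\cosh(U/2t)\le4e^{2k}$, so $P(U>6s)\le4e^{2k}/\cosh3k\le8e^{-k}$. Since $8+e<11$, part (a) follows.

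(b) Terms of (5) with $k>k_0$ are smaller than the term at $k_0$. So fix $k\in[1,M]$, and put $t=s/k$, $q=q(k)$ and $r=\lceil k/5\rceil\le k$. Form $r$ disjoint batches of $\lfloor M/r\rfloor$ groups. Each batch has counting function at least $N/(2k)$. Let $G$ be the sum of one batch.

If $V(t)<k$, some term of $G$ exceeds $t$ in modulus with probability at least $1-e^{-q/2}\ge q/4$. Lévy's inequality then gives $P(G>t)\ge q/16$.

If $V(t)\ge k$, clip the terms of $G$ at $\pm t$ and call their sum $G'$. Then $EG'^2=t^2v$ with $v\ge\frac12$, and $EG'^4\le t^4(3v^2+v)\le5t^4v^2$. The Paley–Zygmund inequality gives $P(|G'|>t/2)\ge1/20$. Contraction, conditionally on the $|X_j|$, gives $P(G>t/2)\ge1/80$.

In both cases $P(G>t/2)\ge qe^{-5}$. The unused terms have a nonnegative sum with probability at least $\frac12$. As $rt/2\ge s/10$ and $5r\le k+5$,

$$P(|T|>s/10)\ge(qe^{-5})^r\ge e^{-5}(q/e)^k .\qquad∎$$

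## 4. Convergence of $g_n(x)$

We first record two standard first-passage arguments.

**Lemma 3.** (a) Let $\{U_\nu'\}$ be an independent copy of a sequence $\{U_\nu\}$ with $P(|U_\nu|>c)\le\frac12$ for all $\nu$. Then

$$P(\sup|U_\nu|>c+y)\le2P(\sup|U_\nu-U_\nu'|>y).$$

(b) Let $Z_\nu=\sum_ja_{\nu j}X_j$ be finite sums of independent symmetric variables. Let $W_\nu=\sum_{j\in J_\nu}a_{\nu j}X_j$, where the sets $J_\nu$ are disjoint. If $\sum P(|W_\nu|>y_\nu)=\infty$, then $|Z_\nu|>y_\nu$ infinitely often with probability at least $\frac12$.

*Proof.* (a) Condition on the first $\nu$ with $|U_\nu|>c+y$. For that $\nu$ we have $|U'_\nu|\le c$ with probability at least $\frac12$.

(b) Fix $\nu_0$. By the Borel–Cantelli lemma there is almost surely a first $\nu\ge\nu_0$ with $|W_\nu|>y_\nu$. The event that it takes a given value $\nu$ is unchanged by reversing the signs of the $X_j$, $j\in J_\nu$. The reversal turns $Z_\nu$ into $Z_\nu-2W_\nu$, and one of these two has modulus at least $|W_\nu|$. Hence $|Z_\nu|>y_\nu$ for some $\nu\ge\nu_0$ with probability at least $\frac12$. Let $\nu_0\to\infty$. ∎

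Let $\{\rho_n\}$ be a bounded positive sequence, steady in schemes R and A. Let $f_n$ stand for either $g$ or $Eg_n$. With $\ell_n$ from Table 1, put

$$D_n(x)=|g_n(x)-f_n(x)|/\rho_n,\qquad s_n=m_n\rho_n,$$

$$N_n(t)=m_n\sum_{l=0}^{\ell_n}P\{K(l)|\varepsilon|>t\},\qquad \Psi_n(c)=\Psi(N_n,cs_n).$$

Consider the conditions

$$\limsup_n\ \sup_{x\in I}P\{D_n(x)>c\}<\tfrac12,\tag{6}$$

$$\sum_n w_n\Psi_n(c)<\infty.\tag{7}$$

Condition (6) concerns only the rate in probability, and by (4) it always holds when $\rho_n=1$. Both conditions persist when $c$ is increased, the second by Lemma 1.

**Theorem 2.** Under the assumptions of Section 2, in each case of Table 1:

(i) $\sup_ID_n\to0$ almost surely if and only if (6) and (7) hold for every $c>0$;

(ii) if $\rho_n\to0$, then $\limsup_n\sup_ID_n<\infty$ almost surely if and only if (6) and (7) hold for some $c>0$.

The conditions for scheme F remain sufficient under any dependence between the stages.

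*Proof.* Take an independent copy $\{\varepsilon'_{ni}\}$ of the whole array of errors. Put $\eta_{ni}=\varepsilon_{ni}-\varepsilon'_{ni}$ and $Z_n(x)=\sum_ib_{ni}(x)\eta_{ni}$. For a typical difference $\eta$ and all $t>0$,

$$P(|\eta|>t)\le2P(|\varepsilon|>t/2),\qquad P(|\varepsilon|>t)\le CP(|\eta|>t/C).\tag{8}$$

The second inequality holds for $t\ge4\mu$ because then $P(|\varepsilon'|\le t/2)\ge\frac12$. It holds for $t<4\mu$ because $\eta$ is not degenerate. Constants in this proof do not depend on $c$.

A *block* $B$ will mean a single integer in scheme F, and a set $\{n:2^r\le n<2^{r+1}\}$ otherwise. Within a block, $h_n$, $m_n$ and $s_n$ vary by bounded factors. Write $\bar h=\max_Bh_n$.

*Sufficiency.* We show that for each $n\in B$,

$$P\Big\{\max_{n'\in B}\sup_{x\in I}|Z_{n'}(x)|/s_{n'}>Cc\Big\}\le C\,|B|\,w_n\Psi_n(c).\tag{9}$$

*Scheme F, at a point.* By (2), at most $Cm_n$ design points satisfy $l\le|x-x_{ni}|/h_n<l+1$. Their weights are at most $\Delta K(l)$, and only $l\le\ell_n$ occurs. By (8), the terms of $Z_n(x)$ have counting function at most $CN_n(t/C)$. Lemmas 1 and 2(a) give (9).

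*Scheme A, at a point.* For $j\le n$ let $e_j(n)$ be the distance from $z_j$ to its left neighbour among $0,z_1,\dots,z_n$. Adding points can only reduce this distance. For $n\in B$ and $j<2^{r+1}$ put

$$u_j(n)=2^re_j(\max(n,j))/\Delta,\qquad u_j'(n)=u_j(n)1\{j>n\}.$$

Both lie in $[0,1]$ and are nonincreasing in $n$. Put $F_j=K\{(x-z_j)/\bar h\}$ and $v_j(h)=K\{(x-z_j)/h\}/F_j$ for $h\le\bar h$, with $0/0=0$. By (1), $v_j$ lies in $[0,1]$ and is nondecreasing. We then have

$$Z_n(x)=\frac{\Delta n}{2^r}\sum_{j<2^{r+1}}\{u_j(n)-u'_j(n)\}\,v_j(h_n)\,F_j\eta_j.\tag{10}$$

As before, the $F_j\eta_j$ have counting function at most $CN_n(t/C)$ for each $n\in B$. Two applications of Lemma 2(a), with Lemma 1, give (9).

*The remaining cases.* Write $K(u)=\int_0^{K(0)}1\{K(u)>y\}\,dy$. The set $\{K>y\}$ is an interval, whose length $\lambda(y)$ satisfies $\int\lambda(y)\,dy=1$.

In schemes F and A, cover $(0,1]$ by at most $C/h_n$ consecutive cells of length $\bar h$. An interval of length $\lambda h_n$ meets at most $\lambda+2$ cells, and meets each in a difference of two initial segments. Therefore

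$$\sup_x|Z_n(x)|\le2\{1+2K(0)\}\max_{\text{cells }J}\ \max_y\Big|\sum_{x_{ni}\in J,\ x_{ni}\le y}nd_{ni}\eta_{ni}\Big|.$$

Each cell contains at most $Cm_n$ design points throughout the block. Apply Lemma 2(a) in each cell, with $v_j(y)$ the indicator that the $j$th point is at most $y$. In scheme A, represent $nd_{ni}$ through $u_j$ and $u'_j$ as in (10). By Lemma 1 each cell contributes at most $C\Psi_n(c)$ to the probability in (9).

In scheme R we have $Z_n(x)=\sum_{i\le n}K\{(nx-i)/m_n\}\eta_i$. The same argument applies with cells of length $\max_Bm_n$ in the range of indices $0<i<2^{r+1}$, and the resulting bound does not involve $n$. In all these cases there are at most $C/h_n\le C|B|w_n$ cells, which proves (9).

Now average (9) over $n\in B$. If (6) holds, Lemma 3(a) gives, for all late blocks,

$$P\Big\{\max_{n\in B}\sup_ID_n>Cc\Big\}\le C\sum_{n\in B}w_n\Psi_n(c).$$

By the Borel–Cantelli lemma, (6) and (7) imply

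$$\limsup_n\ \sup_ID_n\le Cc\quad\text{almost surely}.\tag{11}$$

Only the first inequality in (8) was used, so this $C$ does not depend on the error distribution. Independence of the stages was not used in scheme F.

*Necessity.* The necessity of (6) is clear. For (7), fix a power of two $L>\Delta^2$. In scheme A call $z_j$ *usable* at stage $n$ if $n/L<j\le n$. In the other schemes call every design point usable.

Two unusable points are at least $L/(\Delta n)>\Delta/n$ apart, so they are not neighbours at stage $n$. Every subinterval of $[0,1]$ of length $3\Delta/n$ contains two neighbouring design points, and hence a usable one.

Choose $0<\delta\le(1-\max I)/2$ with $K(\delta)>0$. For $x\in I$ consider the intervals

$$\big(x+l\delta h_n,\ x+(l+1)\delta h_n\big],\qquad 0\le l\le\ell_n .$$

They lie in $[0,1]$, and each contains at least $M_n=\lfloor\delta m_n/(3\Delta)\rfloor$ usable points. Since $\delta\le\frac12$, the weights $b_{ni}(x)$ in the $l$th interval are at least $K(l)K(\delta)/\{\Delta K(0)\}$.

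Let $W_n(x)$ be the part of $Z_n(x)$ coming from the usable points of these intervals. Let $T_n$ be a sum of $M_n$ independent copies of $\sum_{l\le\ell_n}K(l)\eta_l$, the $\eta_l$ being independent. By contraction, $P(|T_n|>Cy)\le2P(|W_n(x)|>y)$. By (8), the counting function $N_n^*$ of the terms of $T_n$ satisfies $N_n(t)\le CN_n^*(t/C)$.

Choose $t_0>0$ with $\pi_0=P\{K(0)|\eta|>t_0\}>0$. Then $N_n^*(t_0)\ge\pi_0M_n$, so Lemma 2(b) applies with $k_0=\pi_0M_n$ at every level $s\le t_0\pi_0M_n$. Together with Lemma 1, this yields

$$P\{|W_n(x)|>cs_n/C\}\ge\Psi_n(c)/C\tag{12}$$

whenever $c\rho_n$ is below a fixed positive number. Thus (12) holds for large $n$ if $c$ is small, and for every $c$ if $\rho_n\to0$.

Suppose that (7) fails for such a $c$. We select pairs $(n,x)$, finitely many for each $n$, so that the $W_n(x)$ involve disjoint sets of errors and $\sum\Psi_n(c)$ diverges over the selected pairs.

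*Scheme F.* Take every large $n$. If $I$ is an interval, take for each $n$ at least $1/(Ch_n)$ points of $I$ spaced $\delta h_n$ apart.

*Scheme A.* In each block take an $n$ maximizing $\Psi_n(c)$, and choose the points as in scheme F. The resulting series diverges. It still diverges when $r$ is confined to a suitable residue class modulo $1+\log_2L$, and the ranges $(n/L,n]$ are then disjoint.

*Scheme R.* Fix $x\in I$. Then $W_n(x)$ involves the indices $nx<i\le nx+\delta m_n$. Within a block these sets are disjoint if $n$ is confined to a residue class modulo $\lceil\max_Bm_n/x\rceil$. Over the best class, $\sum\Psi_n(c)\ge C^{-1}\sum_B\Psi_n(c)/m_n$. For large $r$ all the indices lie in $(2^rx,2^{r+2}x]$, so it remains only to keep the blocks of a suitable parity.

By (12) and Lemma 3(b), $\limsup_n\sup_I|Z_n|/s_n\ge c/C$ with probability at least $\frac12$. But $|Z_n|/s_n\le D_n+D'_n$, where $D'_n$ is formed from the copy. Taking $c$ small proves necessity in (i), and taking $c$ large proves it in (ii). ∎

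For consistency the criterion reduces to one function of the error distribution, namely

$$Q(s)=\sup_{k\ge1}\Big\{\frac{s}{e\mu k}\,P\Big(|\varepsilon|>\frac sk\Big)\Big\}^k .$$

**Theorem 3.** Let the assumptions of Section 2 hold. If $I$ is a point and the scheme is F or A, suppose also that $K$ has bounded support. Then $\sup_I|g_n-g|\to0$ almost surely if and only if

$$\sum_nw_n\,Q(c\,nh_n)<\infty\quad\text{for every }c>0.\tag{13}$$

For the kernels excluded here, Theorem 2 with $\rho_n=1$ gives the criterion.

*Proof.* Put $H(t)=P(|\varepsilon|>t)$ and $\Phi(m,c)=\Psi(mH,cm)$. The sum defining $N_n$ has a bounded number of nonzero terms. By Theorem 2 and Lemma 1, consistency is therefore equivalent to $\sum w_n\Phi(m_n,c)<\infty$ for every $c$.

Put $b(t)=tH(t)/(e\mu)\le1/e$ and $t=cm/k$. In $\Phi(m,c)$, the quantity $q(k)/e$ equals $1/e$ if $E\min(\varepsilon^2/t,t)\ge c$, and equals $(\mu/c)b(t)$ otherwise. With $A=\max(1,c/\mu)$, the same calculation and Lemma 1 give

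$$Q(cm)\le\Psi(AmH,cm)\le C_A\Phi(m,c/A^2).$$

Conversely, $E\min(\varepsilon^2/t,t)$ and $b(t)$ tend to zero as $t\to\infty$, by dominated convergence. Choose $\tau$ so that for $t>\tau$ the first is below $c$ and $(\mu/c)^2b(t)\le1$.

Terms of $\Phi(m,c)$ with $t>\tau$ and $k\ge2$ are at most $b(t)^{k/2}\le Q(cm/2)$. Those with $t>\tau$ and $k<2$ are at most $\max(1,\mu/c)^2Q(cm)$. Those with $t\le\tau$ are at most $e^{-cm/\tau}$. Finally, if $b(t_1)>0$ then

$$Q(s)\ge b(t_1)^{s/t_1}\qquad(s\ge t_1),\tag{14}$$

so $e^{-cm/\tau}\le Q(c'm)$ for some $c'>0$ and all large $m$. The two families of series thus converge together. ∎

The term $k=1$ of $Q$ gives the usual tail condition $\sum w_nm_nP(|\varepsilon|>cm_n)<\infty$. The other terms cannot be omitted, even when all moments are finite and $m_n/\log n\to\infty$.

For an example, take scheme F at a point, with $K$ of bounded support. Let $a_2=2$ and $a_{l+1}=a_l^{l^2}$, and put $m_n=a_l$ for $a_l^2\le n<a_{l+1}^2$. Let $\varepsilon$ be symmetric, with $P(|\varepsilon|=a_l/l)=a_l^{-l}$ for $l\ge2$ and the remaining mass at zero. For $l>1/c$ we have $P(|\varepsilon|>ca_l)\le2a_{l+1}^{-l-1}$, so the usual condition holds for every $c$. But the term $k=l$ gives $Q(a_l/2)\ge1/a_{l+1}$ for large $l$, so (13) fails.

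## 5. Choices of Bandwidth

Suppose first that $Ee^{\lambda|\varepsilon|}<\infty$ for some $\lambda>0$. Then $b(t)\le e^{-t/C}$ for all $t$, so $Q(s)\le e^{-s/C}$. In view of (14), condition (13) becomes $\sum w_ne^{-cm_n}<\infty$ for all $c$. For nondecreasing $nh_n$ and $K$ of bounded support, pointwise strong consistency is then equivalent to $nh_n/\log n\to\infty$ in scheme F, and to $nh_n/\log\log n\to\infty$ in scheme A.

We now return to general errors and to any kernel satisfying (1), and take the bandwidth to be of the order of a power of $n$.

**Theorem 4.** Let the assumptions of Section 2 hold, with $h_n\asymp n^{-\gamma}$ and $0<\gamma<1$. Let $0\le\beta<(1-\gamma)/2$ and $p=\theta/(1-\gamma-\beta)$, with $\theta$ as in Table 1. Then

$$n^\beta\sup_I|g_n-Eg_n|\to0\ \text{ almost surely}\quad\text{if and only if}\quad E|\varepsilon|^p<\infty .$$

In particular, in scheme A, $g_n(x)\to g(x)$ almost surely for each $x\in I$ with no moment assumption beyond $E\varepsilon=0$.

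*Proof.* Take $\rho_n=n^{-\beta}$ and put $a=1-\gamma-\beta$, so that $s_n\asymp n^a$ and $w_nm_n\asymp n^{\theta-1}$. Since $\Psi(N,s)\ge\min\{1,N(s)\}/e$, condition (7) for every $c$ implies

$$\sum n^{\theta+\gamma-2}\min\{1,n^{1-\gamma}H(n^a)\}<\infty .$$

If $n^{1-\gamma}H(n^a)>1$, the terms from $n/2$ to $n$ have a sum bounded away from zero, because $\theta+\gamma\ge1$. This happens only finitely often. Hence $\sum n^{\theta-1}H(n^a)<\infty$, that is, $E|\varepsilon|^p<\infty$.

Conversely, let this moment be finite. Condition (6) follows from (4) with exponent $(1-\gamma)/a\le p$. For (7) we use, for any integer $J\ge1$, the following bound of Hoffmann-Jørgensen type:

$$\Psi(N,s)\le N(s/J)+\{JV(s)\}^J.\tag{15}$$

Indeed $q(k)\le\min\{1,kV(s)\}$, so terms with $k\ge J$ are at most $e^{-k}k^JV(s)^J\le\{JV(s)\}^J$. For $k<J$, either $q(k)\le N(s/J)$ or $JV(s)\ge1$.

Since $p\ge1$ and $\sum K(l)<\infty$,

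$$\sum_nw_nN_n(cs_n/J)\le C\sum_lK(l)^p\,E|\varepsilon|^p<\infty .$$

Let $V_n$ correspond to $N_n$, and put $p'=\min(p,2)$. Then $V_n(cs_n)\le Cn^{1-\gamma-ap'}$. The exponent is negative except in scheme A at a point, so a large $J$ gives (7) in the other cases.

In the exceptional case $p<2$, and we take $J=1$. The bound $\sum_nn^{-\gamma}\min(y^2n^{-2a},1)\le Cy^p$, applied with $y=K(l)|\varepsilon|$, gives $\sum V_n(cs_n)/n<\infty$. ∎

In scheme F at a point, sufficiency needs only (3). For (3) shows that the terms of $Z_n(x)$ satisfy

$$N(t)\le Cm_nt^{-1}E\big[|\eta|1\{|\eta|>t/C\}\big],\qquad V(t)\le Cm_nt^{-p'}.$$

These make (15) summable at $s=cs_n$ for large $J$, and Lemmas 2(a) and 3(a) finish the proof. Theorem 1 therefore holds with a moment of order $(2-\gamma)/(1-\gamma)$, which is below 3 in Benedetti's range. This sufficient condition is essentially Pruitt's (1966), and the exponent for scheme R is the one familiar from delayed sums (Chow, 1973).

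We turn finally to the exact rate for accumulating data. Laws of the iterated logarithm for random designs were given by Härdle (1984).

**Theorem 5.** In scheme A let (1) and (2) hold, let $h_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and let $x\in(0,1)$. If $\sigma^2=E\varepsilon^2<\infty$, then almost surely

$$\limsup_n\frac{\pm\{g_n(x)-Eg_n(x)\}}{[2\operatorname{var}\{g_n(x)\}\log\log n]^{1/2}}=1 .$$

If $E\varepsilon^2=\infty$, then $(nh_n/\log\log n)^{1/2}\{g_n(x)-Eg_n(x)\}$ is almost surely unbounded.

*Proof.* Write $\lambda_n=\log\log n$, $\rho_n=(\lambda_n/m_n)^{1/2}$ and $S_n=m_n\{g_n(x)-Eg_n(x)\}$, so that $s_n=(m_n\lambda_n)^{1/2}$.

Suppose that the variance is infinite. Take $k=\lambda_n$ and $t=cs_n/k$, which tends to infinity. Then $V_n(t)/k\ge c^{-2}E\min\{K(0)^2\varepsilon^2,t^2\}\to\infty$. Thus $\Psi_n(c)\ge1/\log n$ for large $n$, and (7) fails for every $c$. Theorem 2(ii) and Kolmogorov's zero–one law give the last assertion.

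Now let $\sigma<\infty$, and put $c^2=2\sigma^2\sum_{l\ge0}K(l)^2$. Then $V_n(cs_n/k)\le k^2/(2\lambda_n)$, so $q(k)=1$ requires $k\ge2\lambda_n$. Consequently

$$\Psi_n(c)\le(\log n)^{-2}+\sum_{j\ge2}e^{1-j}N_n(cs_n/j).$$

Since $\sum_nN_n(cs_n/j)/n\le Cj^2$, condition (7) holds, and (6) follows from Chebyshev's inequality. By (11), $\limsup|S_n|/s_n\le C\sigma$, with $C$ independent of the error distribution.

Also $\operatorname{var}S_n\asymp\sigma^2m_n$, by (1)–(3). Following Hartman and Wintner (1941) in truncating the errors, we may therefore discard a centred part of arbitrarily small variance and assume that $\varepsilon$ is bounded.

We shall use Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) in the following form. If $T_n$ is a sum of independent, centred, uniformly bounded variables with $\operatorname{var}T_n=\tau_n^2$, and if $y_n\to\infty$ with $y_n/\tau_n\to0$, then

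$$\log P(T_n>y_n\tau_n)\sim-y_n^2/2.\tag{16}$$

*Upper bound.* Fix $0<\delta<1$. In the notation of (10), put $\Gamma=\sum F_j^2\le Cm_n$. Divide each block into classes, their number bounded in terms of $\delta$, on which each of

$$n/2^r,\qquad\Gamma^{-1}\sum F_j^2u_j(n),\qquad\Gamma^{-1}\sum F_j^2u'_j(n),\qquad\Gamma^{-1}\sum F_j^2v_j(h_n)$$

varies by at most $\delta^2$. On one class write $u_j(n)=\min u_j+\omega_j\hat u_j(n)$, where $\omega_j$ is the oscillation of $u_j$ and $\hat u_j$ is nonincreasing with values in $[0,1]$. All the $u_j$ move in the same direction, so $\sum F_j^2\omega_j^2\le\sum F_j^2\omega_j\le\delta^2\Gamma$. Treat $u'_j$ and $v_j$ similarly.

Substitute these expressions in (10). The oscillation of $Z_n(x)$ over the class is then bounded by a fixed number of maxima of the kind in Lemma 2(a), each with bounded terms of total variance at most $C\delta^2m_n$. For such terms, at the level $s=C'\delta s_n$ with $C'$ large, we have $q(k)=0$ for $k<2\lambda_n$. Hence $\Psi\le(\log n)^{-2}$, which is summable over blocks.

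By Lemma 3(a), Chebyshev's inequality and the Borel–Cantelli lemma, $S_n$ eventually oscillates by at most $C\delta s_n$ on each class. The same decomposition shows that $(\operatorname{var}S_n)^{1/2}$ oscillates by at most $C\delta m_n^{1/2}$. For one representative of each class, (16) gives

$$P\{|S_n|>(1+\delta)(2\lambda_n\operatorname{var}S_n)^{1/2}\}\le(\log n)^{-1-\delta},$$

which is also summable over blocks. The upper limit is thus at most $1+C\delta$, and $\delta$ is arbitrary.

*Lower bound.* Take $n=L^r$ with $L$ a large integer. Write $S_n=S_n'+S_n''$, where $S_n'$ contains the errors $\varepsilon_j$ with $j\le n/L$. By (2) at stage $n/L$, the squared weights in $S'_n$ sum to at most $Cm_n/L$ for large $r$. Hoeffding's inequality and the Borel–Cantelli lemma give $|S'_n|\le CL^{-1/2}s_n$ eventually.

The $S''_n$ are independent as $r$ varies, and $\operatorname{var}S_n''\ge(1-C/L)\operatorname{var}S_n$. By (16), for large $r$,

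$$P\{S_n''>(1-\delta)(2\lambda_n\operatorname{var}S''_n)^{1/2}\}\ge1/(r\log L),$$

so these events occur infinitely often. Let $L\to\infty$ and $\delta\to0$. The other sign follows on replacing $\varepsilon$ by $-\varepsilon$. ∎

The way the data are collected thus has a marked effect. With $h_n=n^{-1/5}$, pointwise strong consistency requires exactly a moment of order $9/4$ for fresh samples, $5/4$ for errors attached to ranks, and $1$ for accumulating data. We have not treated the endpoints of $[0,1]$, necessity for designs violating (2), or the value of the upper limit in Theorem 2(ii) outside the setting of Theorem 5.
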